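# The Price of Revising a Demand Response Command: Sharp Worst-Case Limits for Ramp-Limited Buildings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent human-on-the-loop scheme for demand response certifies comfort, power, and ramp limits while a facility manager revises the curtailment command. This paper determines how far such a guarantee can be extended in the worst case. The benchmark is the set of aggregate curtailments that the buildings could deliver if told in advance. The price of revision is the factor by which this set must be shrunk before a causal protocol can deliver it exactly. The buildings have first-order thermal dynamics, constant ambient temperature, symmetric limits, and ramp times no longer than any thermal time constant. For one leader, $N$ followers, at most $k$ revisions, and ramp times within a ratio $\Lambda$, the worst-case price is

$$(1+o(1))\min\{2k,\ 2N,\ \ln\Lambda/\ln\ln\Lambda\}$$

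as this minimum grows. For each $k\le N$, the worst-case factor on power alone is exactly $2k+1$ when the comfort and ramp limits are relaxed by any fixed factor of at least $4k+1$. The lower bounds hold for all deterministic protocols, including centralized ones. The matching protocols require the manager's plans to be broadcast. Notice as long as the slowest ramp time reduces the price to an absolute constant.

## I. Introduction

Buildings can support the power grid by postponing part of their cooling demand. In a demand response (DR) event, the size of this curtailment is often chosen by a person, who may change it while the event is under way. A coordination scheme must respect the limits of every building without knowing when the next change will come.

Mazarei Saadabadi et al. [1] address this with a leader–follower consensus protocol and a sliding-mode observer. Their certificate bounds comfort, power, and ramp rate under all revisions that pass through a governor on the leader's power. It leaves open how much more freedom a better design could give the manager.

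The physical ceiling is the Minkowski sum of the buildings' feasible curtailments. Battery models approximate this sum [2], and realizability guarantees are available for fleets with uniform power-to-energy ratios [3]. Causal scheduling cannot always use all the available flexibility [4], [5], and perfect foresight is also used as a benchmark for ramp-limited dispatch [6]. The closest work is that of Li et al. [7], who define a *price of causality* as a ratio of procurement costs. They bound it for a given instance by linear programming and compute it in special cases, including classes of batteries with energy and power limits.

To our knowledge, this literature does not give the worst-case loss under simultaneous comfort, power, and ramp limits, or its dependence on the number of revisions. This paper makes two contributions:

1. It constructs fleets in which each revision adds twice the leader's power capacity to a feasible request, while no causal protocol obtains appreciable help from the followers. No choice of observer, gains, graph, or certificate removes this loss.
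2. It gives protocols that match this lower bound, including its leading constant, in the number of revisions, the number of buildings, and the spread of ramp times.

The protocols build on three known ideas: extension of functions by reflection [8], [9], allocation of frequency bands to loads [10], and dyadic sharing in the spirit of $K$-divisibility [11].

Section II gives the model, Section III defines the protocols, and Section IV proves the bounds. Section V evaluates two small fleets, and Section VI concludes.

## II. Problem Statement and System Modeling

### A. Problem Statement

A fleet consists of a leader, indexed by $0$, and $N$ followers. The manager announces a plan for the total curtailment and may later replace its future part. Every plan, including the part already executed, could have been delivered had it been known from the start. The task is to deliver the final plan without that knowledge.

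### B. System Model

The thermal model is that of [1],

$$C_i^{th}\dot\theta_i=(\theta^{amb}-\theta_i)/R_i^{th}-\eta_iP_i/n_i,$$

with constant $\theta^{amb}$ and $\eta_i>0$. Let $P_i^\star$ be the power that holds the setpoint $\theta_i^{set}$. The curtailment $q_i=P_i^\star-P_i$ and the comfort state $z_i=n_iC_i^{th}(\theta_i-\theta_i^{set})/\eta_i$ satisfy

$$\dot z_i=-\alpha_iz_i+q_i,\qquad \alpha_i=1/(R_i^{th}C_i^{th}).\tag{1}$$

Signals are defined on $\mathbb R$ and vanish for all sufficiently negative times. With $\|\cdot\|$ the essential supremum, the comfort, power, and ramp limits are

$$\|z_i\|\le E_i,\qquad \|q_i\|\le Q_i,\qquad \|\dot q_i\|\le U_i.\tag{2}$$

Here $E_i=n_iC_i^{th}\Delta\theta_i/\eta_i$ for a temperature tolerance $\Delta\theta_i$. The symmetric power limit describes the full physical range when $Q_i=P_i^\star=P_i^{\max}/2$. Any positive $\alpha_i,E_i,Q_i,U_i$ arise from suitable building parameters.

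A *schedule* is a Lipschitz signal $q=(q_0,\dots,q_N)$. It is *admissible* if (2) holds. The set of sums $\sum_iq_i$ of admissible schedules is denoted by $\mathcal F$.

### C. Revision Sequences

A *revision sequence* consists of plans $r^0,\dots,r^m\in\mathcal F$ and times $t_1<\dots<t_m$, where $m\le k$ and $r^l=r^{l-1}$ on $(-\infty,t_l]$. The value $k=\infty$ allows any finite $m$. Plan $r^0$ is known from the outset. Plan $r^l$ is announced at time $t_l-\tau$, where $\tau\ge0$ is the *notice*.

The ramp time of building $i$ is $T_i=Q_i/U_i$. The *spread* of the fleet is

$$\Lambda=\max\left\{1,\ \frac{T_{\max}}{\max\{T_{\min},\tau\}}\right\}.\tag{3}$$

## III. Proposed Control Framework

### A. Control Objective

A *protocol* assigns a schedule to every revision sequence. Sequences with the same announcements before time $t$ must receive schedules that agree before $t$. The protocol *delivers* if $\sum_iq_i=r^m$. It is *$(\rho,\Gamma)$-bounded* if all its schedules satisfy

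$$\|q_i\|\le\rho Q_i,\qquad \|z_i\|\le\Gamma E_i,\qquad \|\dot q_i\|\le\Gamma U_i.$$

The *price of revision* is the infimum of the $\rho$ for which a delivering $(\rho,\rho)$-bounded protocol exists. By scaling, such a protocol delivers every revision sequence drawn from $\mathcal F/\rho$ within the true limits (2).

### B. Reflection Protocol

Fix one admissible schedule for each element of $\mathcal F$, and let $q^l$ be the one for $r^l$. The components of $d^l=q^{l-1}-q^l$ sum to zero up to time $t_l$. Replaying this history backward therefore connects the two schedules without changing the total.

If $j$ revisions have taken effect by time $t$, set

$$q(t)=q^j(t)+\sum_{l=1}^jd^l\big(t_l-2(t-t_l)\big).\tag{4}$$

### C. Storage and Leak Units

The other two protocols split building $i$ into a *storage unit* $u$ and a *leak unit* $u'$, with limits

$$\begin{aligned}E_u&=E_i,&Q_u&=\min\{Q_i,\sqrt{E_iU_i}\},&U_u&=U_i,\\ E_{u'}&=\infty,&Q_{u'}&=\min\{Q_i,\alpha_iE_i\},&U_{u'}&=Q_{u'}/T_{\max}.\end{aligned}\tag{5}$$

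Neither unit has a larger power or ramp limit than its building. Let $G_\omega=\omega/(s+\omega)$. The *unit signals* of a schedule are given by

$$x_u=(1+G_{\alpha_i})z_i,\qquad \dot x_{u'}=G_{\alpha_i}^2q_i.\tag{6}$$

Since $\dot z_i=(1-G_{\alpha_i})q_i$, they satisfy $q_i=\dot x_u+\dot x_{u'}$. The protocols below prescribe unit signals and define $q_i$ by this identity.

The unit signals of $q^l$ are denoted by $x^l$. Unless a kind of unit is specified, the indices $u,v$ range over all units.

### D. Pooled Reflection Protocol

Comfort offsets can accumulate under (4). The next protocol gradually pools these offsets and redistributes them.

Fix a smooth probability density $\beta$ supported in $[1/4,3/4]$ with mean $1/2$. For a parameter $\sigma\ge2$ and an age $h>0$, define

$$\kappa(\lambda)=\frac{3\sigma^2\beta(\sigma\lambda)-(2\sigma+1)\beta(\lambda)}{\sigma-1},\qquad (K_hy)(t)=\int\kappa(\lambda)\,y(t-h-\lambda h)\,d\lambda.\tag{7}$$

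The pooling weights are

$$e_u(h)=\Big(\frac1{E_u}+\frac{\sigma}{Q_uh}+\frac{\sigma}{U_uh^2}\Big)^{-1},\quad \bar e=\sum_ue_u,\quad f_u=\frac{e_u}{E_u},\quad g_u(h)=\frac2{\bar e(h)^2}\int_0^h\bar e\,de_u.\tag{8}$$

Thus $f_u=0$ for leak units, $\sum_ug_u=1$, and $0\le g_u\le2e_u/\bar e$. Put

$$(\mathcal C_hy)_u=(1-f_u)K_hy_u+g_u\sum_vf_vK_hy_v.\tag{9}$$

If $j$ revisions have taken effect by time $t$, the protocol is

$$x(t)=x^j(t)+\sum_{l=1}^j\big(\mathcal C_{t-t_l}(x^{l-1}-x^l)\big)(t).\tag{10}$$

### E. Filter-Bank Protocol

For $0<\epsilon\le1$, let

$$L_\omega=(1+\epsilon)G_\omega^2-\epsilon G^2_{\epsilon\omega/(1+\epsilon)},\qquad L_0=0,\quad L_\infty=1.\tag{11}$$

An *allocation* is a partition of $(0,1/\tau)$ into finitely many intervals $J$, called *bands*, together with shares $\pi_{vJ}\ge0$ satisfying $\sum_v\pi_{vJ}=1$. Here $1/0=\infty$. Writing $a<b$ for the endpoints of $J$, set

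$$x_v=\sum_J\pi_{vJ}(L_b-L_a)X,\qquad X(t)=\int_{-\infty}^tr^m.\tag{12}$$

For $\tau=0$ this is the whole protocol. It is linear and time invariant, and it uses only the past of the command.

For $\tau>0$, fix a smooth $\chi$ supported in $[0,2]$ whose integer translates sum to one. Let $x^{[n]}$ be the unit signals of the latest plan announced before time $n\tau/2$. Add to (12) the term

$$\sum_{n\in\mathbb Z}\chi(2t/\tau-n)\,\big((1-L_{1/\tau})x_v^{[n]}\big)(t).\tag{13}$$

## IV. Worst-Case Analysis

The symbol $C$ denotes absolute constants, and $C_\epsilon$ denotes constants that depend only on $\epsilon$.

**Assumption 1 (Time scales).** No ramp time exceeds any thermal time constant: $\alpha_iT_{\max}\le1$ for all $i$.

This assumption is in force in Lemmas 3–6.

### A. Lower Bound

**Lemma 1 (Staircase).** *Let $1\le n\le\min\{k,N\}$, $\gamma\ge6$, and $\tau\ge0$. There is a fleet with $N$ followers and $Q_0=1$ that satisfies Assumption 1, has spread at most $\gamma^{2n}$, and has the following property. For every $(\rho,\Gamma)$-bounded protocol, delivering or not, some sequence of $n$ revisions gives an interval on which*

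$$r^n=2n+1,\qquad \sum_{i\ge1}q_i\le32n\Gamma/\gamma.$$

*In particular, delivery requires $\rho+32n\Gamma/\gamma\ge2n+1$.*

*Proof.* Assume $N=n$. For larger $N$, split follower 1 into equal fractions and apply the argument to their sum.

Choose $D_n>0$ with $D_n\ge\tau$, and put $T_j=\gamma D_j$ and $D_{j-1}=\gamma T_j$ for $j=n,\dots,1$. Take any positive $\alpha_i\le1/D_0$ and

$$(E_0,Q_0,U_0)=(2D_0,\,1,\,2/D_n),\qquad (E_j,Q_j,U_j)=(4T_j,\,2,\,2/T_j).$$

Assumption 1 holds, and the spread is at most $T_1/T_0=2\gamma^{2n-1}$.

Let $\psi$ rise linearly from 0 to 1 on $[0,1]$, equal 1 on $[1,2]$, fall linearly to 0 on $[2,3]$, and vanish elsewhere. Put $t_0=0$ and

$$\psi_j(t)=\psi\big((t-t_j)/D_j\big),\qquad \varphi_j(t)=\psi\big(1+(t-t_j)/T_j\big).$$

For $j\ge1$, the time $t_j$ will be chosen in

$$I_j=[\,t_{j-1}+D_{j-1}+T_j,\ \ t_{j-1}+2D_{j-1}-2T_j\,],$$

an interval of length $(\gamma-3)T_j$. Each function in the list $\psi_0,\varphi_1,\psi_1,\dots,\varphi_n,\psi_n$ is then supported where its predecessor equals one.

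The plans are $r^j=\psi_0+2\sum_{l=1}^j\psi_l$. Plan $r^j$ is the sum of the schedule

$$q_0=\psi_0-2\sum_{l=1}^j(\varphi_l-\psi_l),\qquad q_l=2\varphi_l\ \ (1\le l\le j),\qquad q_l=0\ \ (l>j).$$

The nesting gives $|q_0|\le\psi_0$. At almost every time, at most one listed function has nonzero slope, so $|\dot q_0|\le2/D_n$. The comfort limits follow from $\|z_i\|\le\int|q_i|$. Hence $r^j\in\mathcal F$.

Suppose that $t_1,\dots,t_{j-1}$ are chosen, and run the protocol on the sequence ending with $r^{j-1}$. Integrating (1) gives

$$\int_{I_j-\tau}q_j\le\Gamma E_j(2+\alpha_jD_0)\le12\Gamma T_j.$$

Choose $t_j\in I_j$ with $q_j(t_j-\tau)\le12\Gamma/(\gamma-3)\le24\Gamma/\gamma$. By causality and continuity, revision $j$ and the later revisions leave this value unchanged.

Since $\tau\le D_j$, the ramp bound gives, in the final run,

$$q_j\le24\Gamma/\gamma+4D_j\Gamma U_j=32\Gamma/\gamma\quad\text{on }[t_j,t_j+3D_j].$$

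The interval on which $\psi_n=1$ lies in all these intervals, and $r^n=2n+1$ there. ∎

The closed loop of [1], with any causal rule for setting the leader's target, is a protocol in the present sense. If it respects (2) on this fleet, it supplies at most $1+32n/\gamma$ against a feasible request of $2n+1$.

### B. Bounds in the Number of Revisions

**Lemma 2 (Reflection).** *For every fleet, (4) delivers and is $(2k+1,4k+1)$-bounded.*

*Proof.* The schedule is continuous at $t_l$ because $q^l+d^l=q^{l-1}$. Each reflected term has zero sum, so the protocol delivers. Each also adds at most $2Q_i$ to the power and $4U_i$ to the ramp rate.

Let $z^l$ be the comfort state of $q^l$. Then $z_i=z_i^j+\sum_{l\le j}\zeta_l$, where, with $Y(t)=(z_i^{l-1}-z_i^l)(t_l-2(t-t_l))$,

$$\dot\zeta_l=-\alpha_i\zeta_l-\tfrac12\dot Y+\alpha_iY,\qquad \zeta_l(t_l)=Y(t_l).$$

The function $\xi=\zeta_l+Y/2$ satisfies $\dot\xi=\alpha_i(\frac32Y-\xi)$ and $\xi(t_l)=\frac32Y(t_l)$. Since $|Y|\le2E_i$, it follows that $|\xi|\le3E_i$ and $|\zeta_l|\le4E_i$. ∎

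**Lemma 3 (Units).** *The unit signals of an admissible schedule satisfy $\|x_v\|\le3E_v$, $\|\dot x_v\|\le3Q_v$, and $\|\ddot x_v\|\le3U_v$. Leak units also satisfy $\|\dot x_v\|\le Q_v$. Conversely, if $q_i=\dot x_u+\dot x_{u'}$ for any signals $x_u,x_{u'}$, then*

$$\frac{\|z_i\|}{E_i}\le\frac{2\|x_u\|}{E_u}+\frac{\|\dot x_{u'}\|}{Q_{u'}}.\tag{14}$$

*Proof.* The filter $G_\omega$ has peak gain one, and $\alpha_iz_i=G_{\alpha_i}q_i$. Hence $\|\alpha_iz_i\|\le Q_{u'}$. This gives $\|\dot x_{u'}\|\le Q_{u'}$ and $\|\ddot x_{u'}\|\le2\alpha_iQ_{u'}\le2U_{u'}$.

The signal $x_u$ and its two derivatives are bounded by $2E_i$, $2Q_i$, and $2U_i$. The Landau–Hadamard inequality $\|\dot x\|^2\le2\|x\|\|\ddot x\|$ on $\mathbb R$ also gives $\|\dot x_u\|\le3\sqrt{E_iU_i}$.

Finally, (14) follows from $z_i=(1-G_{\alpha_i})x_u+G_{\alpha_i}\dot x_{u'}/\alpha_i$. ∎

**Lemma 4 (Pooled reflection).** *For $1\le k<\infty$, the price of revision is at most $2k+C\sqrt k$.*

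*Proof.* The kernel is supported in $(0,1)$, and (7) gives

$$\int\kappa=1,\quad \int\lambda\kappa=-1,\quad \int|\kappa|\le11,\quad \int\lambda^2|\kappa|\le\int\lambda|\kappa|\le1+\frac6\sigma.\tag{15}$$

Write $\partial=h\,d/dh$.

*Step 1: power and ramp rate.* Fix $l$, put $y=x^{l-1}-x^l$, and let $t=t_l+h$. The $l$th term of (10) is $\bar y_u+\Delta_u$, where

$$\bar y_u(h)=\int\kappa(\lambda)y_u(t_l-\lambda h)\,d\lambda,\qquad \Delta_u=g_u\sum_vf_v\bar y_v-f_u\bar y_u.$$

Both vectors have zero sum.

Write $A\preceq B$ for $|A|+|\partial A|+|\partial^2A|\le CB$. By integration by parts, applying $\partial$ to $\bar y_u$ replaces $\kappa$ by $-(\lambda\kappa)'$. This operation commutes with dilations, so $\bar y_u\preceq E_u$ uniformly in $\sigma$.

From (8), $e_u\preceq e_u$ and

$$\partial g_u=2(\partial e_u-g_u\,\partial\bar e)/\bar e,\tag{16}$$

which gives $g_u\preceq e_u/\bar e$. Hence

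$$\Delta_u\preceq e_u\le\min\{Q_uh,\,U_uh^2\}/\sigma.$$

It follows that $|\dot\Delta_u|\le CQ_u/\sigma$ and $|\ddot\Delta_u|\le CU_u/\sigma$, and that $\Delta_u$ and $\dot\Delta_u$ vanish at $h=0$. By (15), $\bar y_u$ starts with the value and slope of $y_u$ at $t_l$. Thus (10) is continuously differentiable and delivers.

The terms $\bar y$ of the two units of building $i$ together add $-\int\lambda\kappa(\lambda)d_i^l(t_l-\lambda h)\,d\lambda$ to $q_i$. By (15), the power and ramp rate of each building are therefore within the factor $2k+1+Ck/\sigma$ of their limits. By Lemma 3, the same factor bounds $\|\dot x_{u'}\|/Q_{u'}$ for each leak unit.

*Step 2: variation with age.* Now fix $t$ and let $h$ vary. Let $y$ be a difference of the unit signals of two admissible schedules, with $\sum_uy_u=0$ up to time $t-h_0$, and consider $h>h_0$. Then

$$\partial K_hy_u=-h\int(1+\lambda)\kappa(\lambda)\,\dot y_u(t-h-\lambda h)\,d\lambda.$$

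Its magnitude is at most $CQ_uh$. It is at most $CU_uh^2$ because $\int(1+\lambda)\kappa=0$, and at most $C\sigma E_u$ by integration by parts. Hence it is at most $C\sigma e_u$.

Differentiating (8) gives $\partial e_u\ge(1-f_u)e_u$. Therefore

$$\big|\partial[(1-f_u)K_hy_u]\big|\le C\sigma\,\partial e_u.$$

The pool $p=\sum_vf_vK_hy_v$ satisfies $|p|\le C\bar e$. The zero-sum property gives $p=-\sum_v(1-f_v)K_hy_v$, so $|\partial p|\le C\sigma\,\partial\bar e$. With (16), this yields

$$|\partial(\mathcal C_hy)_u|\le C\sigma(\partial e_u+g_u\,\partial\bar e).\tag{17}$$

For a storage unit, $\int_0^\infty de_u=E_u$, and Fubini's theorem gives

$$\int_0^\infty g_u\,d\bar e=2\int_0^\infty\bar e(h)\Big(\int_h^\infty\bar e^{-2}\,d\bar e\Big)de_u(h)\le2E_u.$$

The right side of (17) thus has integral at most $C\sigma E_u$ against $dh/h$.

*Step 3: comfort.* With $h_l=t-t_l$, summation by parts turns the sum in (10) into

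$$\mathcal C_{h_1}(x^0-x^j)+\sum_{l=1}^{j-1}(\mathcal C_{h_{l+1}}-\mathcal C_{h_l})(x^l-x^j).$$

For a storage unit $u$, the first term is at most $CE_u$ in magnitude. The vector $x^l-x^j$ has zero sum up to $t-h_{l+1}$, so (17) applies on $(h_{l+1},h_l)$. These intervals are disjoint. Hence $\|x_u\|\le C\sigma E_u$, regardless of $k$.

By (14), $\|z_i\|/E_i\le2k+1+Ck/\sigma+C\sigma$. Taking $\sigma=2\sqrt k$ completes the proof. ∎

### C. Bounds in Fleet Size and Spread

The *profile* of a unit is $w_u(\omega)=\min\{E_u\omega,Q_u,U_u/\omega\}$. It equals $Q_u$ on the *plateau* $[a_u,b_u]$, whose lower and upper *corners* are $a_u=Q_u/E_u$ and $b_u=U_u/Q_u$.

Put $\omega_0=1/T_{\max}$. By (5), $a_u\le b_u$ and $b_u\ge\omega_0$, and $a_u<b_u$ implies $b_u\le1/T_{\min}$. Every leak unit has plateau $[0,\omega_0]$.

Let $W=\sum_uw_u$. For a band $J$ with endpoints $a<b$, let $M(J)=\sum_u\sup_Jw_u$, and define its *cost* to unit $v$ by

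$$c_v(J)=\max\Big\{\frac{W(a)}{aE_v},\ \frac{M(J)}{Q_v},\ \frac{bW(b)}{U_v}\Big\}\le\frac{M(J)}{Q_v}\max\Big\{\frac{a_v}a,\ 1,\ \frac b{b_v}\Big\}.\tag{18}$$

Values at $0$ and $\infty$ are limits, and the first entry of each maximum is omitted for leak units. Since $w_u/\omega$ is nonincreasing and $\omega w_u$ is nondecreasing, shrinking a band does not increase its cost.

Fix $0<\delta<1$, and write $Q_S=\sum_{u\in S}Q_u$. A *main band* lies above $\omega_0$ and has shares $\pi_{vJ}=Q_v/Q_S$ on a set $S$ of units whose plateaus contain it, where

$$\sum_{u\notin S}\sup_Jw_u\le\delta Q_S.\tag{19}$$

The other bands are *auxiliary*. The *auxiliary load* of $v$ is the sum of $\pi_{vJ}c_v(J)$ over them.

**Lemma 5 (Band allocation).** *There are allocations with $n$ designated main bands and all auxiliary loads at most $A$ in each of the following cases:*

*(a) $n\le1+\nu^{-1}\log_2\Lambda$ and $A=C\nu2^{\nu/2}/\delta$, for any integer $\nu\ge1$;*

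*(b) $n\le N+2$ and $A=C/\delta$.*

*In both cases, the sum of $a_v/a+b/b_v$ over the main bands shared by $v$ is at most 5.*

*Proof. Step 1: windows.* Cut $[\omega_0,\Lambda\omega_0]$ into *windows* from the left, truncating the last one. In case (a), a window starting at $c$ ends at $2^\nu c$.

In case (b), put $\nu=1$. A window starting at $c$ ends at the larger of $2c$ and the first lower corner above $c$, which is taken as $\infty$ if there is none. There are at most $N+1$ positive lower corners, hence at most $N+2$ windows.

In case (a), split each window into at most $\nu$ *cells* of endpoint ratio at most 2. In case (b), each window is a cell. The interval $(0,\omega_0)$ is one more cell. Every cell either has ratio at most 2, or has no lower corner inside, or has no upper corner inside. In the last two situations, all profiles are monotone on the cell.

*Step 2: main bands.* Put $\sigma=2^{1+\nu/2}/\delta$. In each window, let $S$ consist of the units whose plateaus contain the window. Outside the windows, let $S$ be empty. Put $V=\sum_{u\notin S}w_u$, and call $\omega$ *quiet* if $V(\omega)\le Q_S/\sigma$.

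Let $[a,b]$ be the closed convex hull of the quiet points of a window, if it has any. Then

$$\sup_{[a,b]}w_u\le2^{\nu/2}\big(w_u(a)+w_u(b)\big).$$

This is immediate for monotone profiles. Otherwise $b/a\le2^\nu$, and it follows by multiplying $w_u(\omega)\le\omega w_u(a)/a$ and $w_u(\omega)\le bw_u(b)/\omega$. Summing over $u\notin S$ gives (19).

Each window thus supplies at most one main band. Every window but the last has ratio at least 2, so geometric summation gives $\sum a_v/a\le2$ and $\sum b/b_v\le3$.

*Step 3: auxiliary bands.* Ignore the finitely many corners and cell endpoints. At any other $\omega<1/\tau$, the units outside $S$ form three sets:

- $S_1(\omega)$ consists of those with $a_u>\omega$, each given mass $E_u$.
- $S_2(\omega)$ consists of those with $b_u<\omega$, each given mass $U_u$.
- $S_3(\omega)$ consists of the rest, each given mass $Q_u$.

If $F_1,F_2,F_3$ are the total masses, then $V=\omega F_1+F_2/\omega+F_3$. When $\omega$ is not quiet, one of these terms is at least $W/(6\sigma)$. Choose such a term and call its index the *type* of $\omega$.

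Frequencies of type 3 lie in cells, because any $\omega\in(\Lambda\omega_0,1/\tau)$ exceeds $1/T_{\min}$. Form one family of frequencies for type 1, one for type 2, and one for type 3 in each cell.

Within a family, group the frequencies at which the relevant total mass lies in $[2^j,2^{j+1})$, for $j\in\mathbb Z$. There are finitely many groups. Let $J_j=[a,b]$ be the closed convex hull of a group. Let $S^{(j)}$ be a set of least mass among the relevant sets that occur in the group. We claim that

$$c_v(J_j)\le C\sigma2^j/\operatorname{mass}(v)\qquad\text{for }v\in S^{(j)}.\tag{20}$$

For type 1, the sets are nested, so $a_v\ge b$. Hence $Q_v\ge bE_v$ and $U_v\ge b^2E_v$. With $B=W(a)/a\le12\sigma2^j$, we have $M(J_j)\le bB$ and $bW(b)\le b^2B$. This proves (20).

For type 2, nesting gives $b_v\le a$. Hence $Q_v\ge U_v/a$ and $E_v\ge U_v/a^2$. With $B=bW(b)\le12\sigma2^j$, we have $M(J_j)\le B/a$ and $W(a)/a\le B/a^2$. This again proves (20).

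For type 3, the cell properties give $M(J_j)\le2(W(a)+W(b))\le48\sigma2^j$. The plateau of $v$ meets $J_j$, so the last maximum in (18) is at most 2 if the cell has ratio at most 2. In any other cell the sets $S_3(\omega)$ are nested, so the plateau contains $J_j$. Thus (20) holds here too.

*Step 4: shares.* In each family, process $j$ in increasing order. Withdraw mass $2^{j-1}$ from $S^{(j)}$, using only mass not yet withdrawn in that family. This is possible because earlier withdrawals total less than $2^{j-1}$. Share $J_j$ in proportion to the withdrawals. By (20), each family loads each unit by at most $C\sigma$.

A unit takes part in a type-3 family of a window only if one of its corners is interior to that window. It therefore takes part in at most $2\nu+3$ families in all, which gives the stated $A$.

Discard hulls that are single points. The remaining finitely many closed bands cover a dense subset of $(0,1/\tau)$, and hence all of it. Shrinking them to a partition preserves every bound. ∎

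**Lemma 6 (Filter bank).** *With an allocation from Lemma 5, protocol (12)–(13) delivers and is $(\rho,\rho)$-bounded for*

$$\rho=(2+4\epsilon+C_\epsilon\delta)\,n+C_\epsilon(1+A).\tag{21}$$

*Proof.* The filter $L_1$ is stable and has relative degree at least two, and $1-L_1$ has a zero of order at least two at $s=0$. By scaling, $s^jL_\omega$ and $s^{-j}(1-L_\omega)$ have peak gains at most $C_\epsilon\omega^j$ and $C_\epsilon\omega^{-j}$, respectively, for $j=0,1,2$.

For $B=L_b-L_a$ and the unit signals of an admissible schedule, Lemma 3 therefore gives

$$\begin{aligned}\|Bx_u\|&\le C_\epsilon\min\{E_u,\,Q_u/a,\,U_u/a^2\}=C_\epsilon w_u(a)/a,\\ \|B\dot x_u\|&\le C_\epsilon\min\{E_ub,\,Q_u,\,U_u/a\}=C_\epsilon\sup_Jw_u,\\ \|B\ddot x_u\|&\le C_\epsilon\min\{E_ub^2,\,Q_ub,\,U_u\}=C_\epsilon bw_u(b).\end{aligned}\tag{22}$$

Since $X=\sum_ux_u^m$, the auxiliary bands use at most $C_\epsilon A$ times each finite limit of each unit.

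On a main band, $S$ consists of storage units with $Q_u=Q_i$. For their buildings, apply $B$ directly to $q_i^m$, using the peak-gain bound $2+4\epsilon$ from (11). For the units of the other buildings, use (22) and (19). This gives

$$\|Br^m\|\le(2+4\epsilon+C_\epsilon\delta)Q_S,$$

and hence the first term of (21).

Also, $M(J)\le2Q_S$ on a main band. By (22), the band adds at most $C_\epsilon E_va_v/a$ to $\|x_v\|$ and at most $C_\epsilon U_vb/b_v$ to $\|\ddot x_v\|$. By Lemma 5, these sum to at most $C_\epsilon E_v$ and $C_\epsilon U_v$.

The signals (12) sum to $L_{1/\tau}X$, which is $X$ if $\tau=0$. If $\tau>0$, the plan used in each term of (13) agrees with $r^m$ until that term's support ends. Hence the signals (13) sum to $(1-L_{1/\tau})X$, and the protocol delivers.

At most two terms of (13) are active at a time. By (22) with $(a,b)=(1/\tau,\infty)$ and the product rule, they use at most $C_\epsilon$ times each finite limit. Finally, (14) converts the unit bounds into comfort bounds. ∎

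### D. Main Result

Fix $\tau\ge0$. Let $\rho^*(k,N,\Lambda)$ be the supremum of the price of revision over fleets that have $N$ followers, satisfy Assumption 1, and have spread at most $\Lambda$.

**Theorem 1.** *Let $1\le k\le\infty$, $N\ge1$, $\Lambda\ge16$, and*

$$\mu=\min\{2k,\ 2N,\ \ln\Lambda/\ln\ln\Lambda\}.$$

*Then $\rho^*(k,N,\Lambda)/\mu\to1$ as $\mu\to\infty$, uniformly in $\tau$.*

*Proof.* For large $\mu$, apply Lemma 1 with $n=\lfloor\mu/2\rfloor$, $\gamma=\ln\Lambda$, and $\Gamma=\rho$. Since $\gamma^{2n}\le\Lambda$,

$$\rho^*\ge\frac{\mu-1}{1+16/\ln\ln\Lambda}=(1-o(1))\mu.$$

For the upper bound, note that all three entries of the minimum tend to infinity. For finite $k$, Lemma 4 gives $\rho^*\le(1+o(1))2k$.

Fix $\epsilon$, and choose $\delta$ so that $C_\epsilon\delta\le\epsilon$ in (21). Case (b) of Lemma 5 gives $\rho^*\le(2+5\epsilon)N+C_\epsilon$. In case (a), take

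$$\nu=\Big\lfloor2\log_2\frac{\ln\Lambda}{(\ln\ln\Lambda)^3}\Big\rfloor.$$

Then $n\le(\frac12+o(1))\ln\Lambda/\ln\ln\Lambda$ and $A\le C_\epsilon\ln\Lambda/(\ln\ln\Lambda)^2$.

The three bounds give $\limsup\rho^*/\mu\le1+5\epsilon/2$, and $\epsilon$ is arbitrary. ∎

For the power limit alone, the answer is exact for each number of revisions.

**Theorem 2.** *Let $1\le k\le N$ and $\tau\ge0$. Every fleet has a delivering $(2k+1,4k+1)$-bounded protocol. For every $\rho<2k+1$ and every finite $\Gamma$, some fleet with $N$ followers satisfies Assumption 1 and has no delivering $(\rho,\Gamma)$-bounded protocol.*

*Proof.* The first statement is Lemma 2. For the second, apply Lemma 1 with $n=k$ and $\gamma>\max\{6,\,32k\Gamma/(2k+1-\rho)\}$. ∎

**Corollary 1.** *Under Assumption 1, suppose that all ramp times are equal or that $\tau\ge T_{\max}$. Then the price of revision is at most an absolute constant, for any number of buildings and revisions.*

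*Proof.* Here $\Lambda=1$. Apply (21) in case (a) with $\nu=\epsilon=1$ and $\delta=1/2$. ∎

## V. Numerical Examples

Both examples are direct evaluations of bounds, with $\tau=0$.

### A. Scenario A: One Revision in a Two-Building Fleet

Both buildings have $\alpha_i=0.5$ h$^{-1}$. The leader's limits are 200 kWh, 100 kW, and 20 kW/s. The follower's limits are 18 kWh, 200 kW, and $2/3$ kW/s.

The first plan holds 100 kW for four hours. The revision adds a triangular pulse of height 200 kW and base 20 s. With foresight, the follower ramps to 200 kW before the pulse, holds during it, and ramps down afterward. This uses 17.8 kWh, and the leader supplies the difference within its limits.

The pulse can start anywhere in an interval longer than 3.8 h. As in Lemma 1, some start time has $q_1\le18(2/3.8+0.5)\rho<18.5\rho$ kW. The follower can add less than $6.7\rho$ kW before the peak. Delivery therefore requires $300\le125.2\rho$, so a single revision has a price above 2.39.

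### B. Scenario B: The Campus of [1]

For the six buildings of [1], take $Q_i=P_i^\star$ and use fixed shares $q_i=\pi_ir^m$, as in [2]. The filter $(s+\alpha_j)/(s+\alpha_i)$ has peak gain at most $1+|\alpha_j-\alpha_i|/\alpha_i$. Hence shares proportional to

$$m_i=\min\Big\{\frac{E_i}{\sum_jE_j(1+|\alpha_j-\alpha_i|/\alpha_i)},\ \frac{Q_i}{\sum_jQ_j},\ \frac{U_i}{\sum_jU_j}\Big\}$$

give a price of at most $1/\sum_im_i$.

| | B0 | B1 | B2 | B3 | B4 | B5 |
|---|---|---|---|---|---|---|
| $1/\alpha_i$ [h] | 1.05 | 1.25 | 1.125 | 0.5 | 0.7 | 1.12 |
| $E_i$ [kWh] | 56 | 96 | 36 | 28 | 67.2 | 32 |
| $Q_i$ [kW] | 133.3 | 179.2 | 192 | 140 | 192 | 200 |
| $T_i$ [s] | 80 | 134.4 | 115.2 | 120 | 144 | 120 |
| $m_i$, rounded down | 0.128 | 0.150 | 0.088 | 0.060 | 0.150 | 0.079 |

The spread is 1.8, and the price is below 1.53. With a broadcast command, this campus can deliver all of $0.65\,\mathcal F$ under any number of revisions.

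## VI. Conclusion

A guarantee that holds under all of a manager's revisions cannot, in general, cover the full flexibility of a building fleet. Under symmetric limits, constant ambient temperature, and Assumption 1, the worst-case loss factor is asymptotically $\min\{2k,2N,\ln\Lambda/\ln\ln\Lambda\}$. Large losses require widely separated ramp times, and sufficient notice keeps the loss bounded.

The lower bounds apply to the architecture of [1], whereas the matching protocols use broadcast information. The constants $C$ and $C_\epsilon$ have not been optimized. For fixed $k\le N$ and unrestricted spread, the worst-case price with all three limits scaled equally lies between $2k+1$ and $\min\{4k+1,\,2k+C\sqrt k\}$. Its exact value remains open.
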